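\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[KdV--Burgers equation with boundary memory]{Global stabilization of the Korteweg--de Vries--Burgers equation by a boundary memory: the gain threshold, and exact decay rates for log-convex kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Korteweg--de Vries--Burgers equation on an interval with a boundary control of infinite memory type. For positive viscosity and an integrable kernel, we prove that solutions of any size are global and tend to zero if the frequency gain of the control is at most one and the contribution of the past is square integrable. For log-convex kernels with finite first moment, and an instantaneous gain in $[-1,1]$, this condition is also necessary for global stabilization of the nonlinear equation. For log-convex kernels that decay more slowly than every exponential, and integrable histories, we show that the ratio of the energy to the kernel converges to half the square of the total boundary flux. Without viscosity, the decay results hold for gain below one, small data and every noncritical transport coefficient. This improves the small-data stability theorem of Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem. The method also applies to the Kuramoto--Sivashinsky equation.
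\end{abstract}

\maketitle

{\it AMS Classification.} 35B40, 35Q53, 45M05, 93D15.

\section{Introduction}\label{sec1}

The Korteweg--de Vries--Burgers (KdVB) equation describes long waves whose nonlinear steepening competes with dispersion and viscosity. We consider it on $I=(0,1)$ with the boundary control proposed by Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{CGSV}:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\omega_0y_{xx}+\omega_1y_{xxx}+\omega_2y_x+\omega_3yy_x=0,& x\in I,\ t>0,\\
y(0,t)=y(1,t)=0,& t>0,\\
y_x(1,t)=\omega_4y_x(0,t)+\displaystyle\int_0^\infty\alpha(s)y_x(0,t-s)\,ds,& t>0,\\
y(x,0)=y_0(x),\quad y_x(0,-t)=y_1(t),& x\in I,\ t>0.
\end{array}\right.
\end{equation}
The coefficients are real, with $\omega_0\ge0$ and $\omega_1>0$.

The main theorem of \cite{CGSV}, Theorem 4.1 there, concerns $C^2$ kernels that decrease to zero and for which $\beta=-\alpha'>0$ satisfies $-\xi_0\beta\le\beta'\le-\xi\beta$. Here $\xi_0$ is a constant and $\xi$ is a positive, nonincreasing, nonintegrable function. The theorem requires
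\begin{equation}\label{old}
|\omega_4|<1,\qquad \alpha_0:=\int_0^\infty\frac{\beta}{\xi}\,ds<\frac{\omega_1(1-\omega_4^2)}{\omega_1^2(1-\omega_4^2)+(1+\omega_1\omega_4)^2}.
\end{equation}
It also requires small data if $\omega_3\ne0$ and, if $\omega_0=0$, a condition that implies $|\omega_2|<3\pi^2\omega_1$. Its conclusion is an upper bound for the energy in terms of $\exp(-c\int_0^t\xi)$ and of the history.

Throughout the present paper $\alpha\in L^1(\R_+)$ is real, and we put
\[
k(\tau)=\omega_4+\int_0^\infty\alpha(s)e^{-i\tau s}ds,\qquad G=\sup_{\tau\in\R}|k(\tau)|.
\]
We call $G$ the gain. Stability is proved under either of the following hypotheses.
\begin{itemize}
\item[{\bf(A)}] $\omega_0>0$ and $G\le1$.
\item[{\bf(B)}] $\omega_0=0$, $G<1$ and $\omega_2/\omega_1\notin\mathcal N:=\{\frac{4\pi^2}{3}(j^2+jl+l^2):\ j,l=1,2,\dots\}$.
\end{itemize}
Statements about the energy $E$ of \cite{CGSV}, recalled in Section \ref{sec2}, use one more hypothesis.
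\begin{itemize}
\item[{\bf(C)}] $\alpha\in C^1(\R_+)\cap L^1(\R_+)$ is positive and convex.
\end{itemize}

\begin{remark}
The assumptions of \cite[Theorem 4.1]{CGSV} imply (C) and one of (A), (B); see Lemma \ref{gain}. The model kernels $d_2e^{-d_1s}$ and $d_2(1+s)^{-d_1}$ are log-convex, as are all completely monotone kernels. For such kernels and $|\omega_4|\le1$, the condition $G\le1$ reads
\begin{equation}\label{thr}
\omega_4+\int_0^\infty\alpha(s)\,ds\le1 .
\end{equation}
For $\omega_4=0$ and the exponential kernel this is $d_2/d_1\le1$, whereas \eqref{old} requires $d_2/d_1<\omega_1/(1+\omega_1^2)\le1/2$.
\end{remark}

We improve the theorem of \cite{CGSV} in four ways.

First, under (A) and (C) every solution of finite energy is global and its energy tends to zero. There is no restriction on the size of the data, and the endpoint $G=1$ is included. The decay of $y$ itself needs no sign or regularity of $\alpha$, provided the contribution of the past to the control is square integrable (Theorems \ref{thy} and \ref{thE}).

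Second, the bound $G\le1$ is optimal. If $G>1$, stability fails for some choice of the physical coefficients with $\omega_0>0$. If $|k(0)|>1$, there are infinitely many steady states for \emph{every} choice with $\omega_0>0$ and $\omega_3\neq0$. For these coefficients, $|\omega_4|\le1$, and log-convex kernels satisfying (C) with finite first moment, \eqref{thr} is therefore necessary and sufficient for global stabilization (Corollary \ref{iff}).

Third, we replace upper bounds by exact asymptotics. Assume (A) and (C), let $\alpha$ be log-convex with $\alpha(t+1)/\alpha(t)\to1$, and let $y_1\in L^1(\R_+)$. Then
\[
\lim_{t\to\infty}\frac{E(t)}{\alpha(t)}=\frac{\Phi^2}{2},\qquad \Phi=\int_{-\infty}^\infty y_x(0,t)\,dt .
\]
If moreover $\alpha(s)^2/\alpha(2s)$ is integrable, then $y(\cdot,t)/\alpha(t)$ converges to $\Phi$ times a fixed profile. We also treat histories with unbounded primitive.

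Fourth, the decay results hold for $\omega_0=0$ under (B), hence for all $\omega_2$ outside a discrete set. In the nonlinear case the data must then be small, and some such restriction is necessary. Our smallness radius, unlike that of \cite{CGSV}, is not explicit.

Let us describe the other work closest to ours. The set $\mathcal N$ corresponds to the critical lengths of Rosier \cite{Ro}. Baudouin, Cr\'epeau and Valein \cite{BCV} proved local exponential stability of the KdV equation at noncritical lengths, with one discrete boundary delay and gain below one. Small-gain conditions are classical in control theory; see \cite{Lo} for infinite-dimensional systems. Decay at the exact rate of a subexponential kernel is known for renewal and Volterra equations \cite{CNW,AR}, as are history-dependent rates \cite{Ap}. Recently Bomisso \cite{Bo} obtained two-sided decay bounds for linear second-order systems whose kernels decay at most polynomially. He separates the inherited part of the history from the generated part, and we do the same. These results do not apply to large solutions of \eqref{sys}.

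Our main tool is a small-gain estimate localized by slowly varying cutoffs in time, which reduces the nonlinear problem to a renewal inequality. The use of such cutoffs is modelled on Sj\"ostrand's proof of Wiener's lemma \cite{Sj}.

Section \ref{sec2} contains preliminaries, and Section \ref{sec3} proves global well-posedness. The decay theorems are in Section \ref{sec4} and their optimality is discussed in Section \ref{sec5}. Section \ref{sec6} treats the Kuramoto--Sivashinsky equation, and Section \ref{sec7} lists what remains open.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the norm of $L^2(I)$, and $\|\cdot\|_T$ for that of $L^2(0,T)$ or $L^2(0,T;L^2(I))$. We set $\mathcal M_T=C([0,T];L^2(I))\cap L^2(0,T;H_0^1(I))$. For $v\in H_0^1(I)$,
\begin{equation}\label{sob}
\|v\|\le\|v\|_{L^\infty}\le\|v\|^{1/2}\|v'\|^{1/2}\le\|v'\|,\qquad \int_I|v|^3\le\|v\|\,\|v'\|^2 .
\end{equation}

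For $t>0$ let $z(t)=y_x(0,t)$ and $u(t)=y_x(1,t)$. The control law becomes
\begin{equation}\label{law}
u=Kz+f,\qquad Kz=\omega_4z+\alpha*z,\qquad (\alpha*z)(t)=\int_0^t\alpha(s)z(t-s)\,ds,
\end{equation}
where $f(t)=\int_0^\infty\alpha(t+s)y_1(s)\,ds$ is the contribution of the past. We regard $(y_0,f)\in L^2(I)\times L^2(\R_+)$ as the data. From now on, functions of $t>0$ are extended by zero to $t<0$. Plancherel's theorem and causality give
\begin{equation}\label{plan}
\|Kw\|_T\le G\|w\|_T\qquad(T>0),
\end{equation}
and $|\omega_4|\le G$ by the Riemann--Lebesgue lemma.

Under (C), the function $\beta=-\alpha'$ is positive and nonincreasing. As in \cite{Da,CGSV}, let $\eta_0(s)=\int_0^sy_1$ and
\begin{equation}\label{eta}
\eta(t,s)=\mathbf 1_{s>t}\,\eta_0(s-t)+\int_0^t\mathbf 1_{s>t-\sigma}\,z(\sigma)\,d\sigma .
\end{equation}
The energy is
\[
E(t)=\frac12\|y(t)\|^2+\frac12\int_0^\infty\beta(s)\eta(t,s)^2ds .
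\]
Data of finite energy are arbitrary pairs $(y_0,\eta_0)\in\mathcal H=L^2(I)\times L^2(\R_+,\beta\,ds)$. For them the memory term means $\int_0^\infty\beta\eta\,ds$. By \eqref{eta} it equals $\alpha*z+f$, with $f(t)=\int_0^\infty\beta(t+s)\eta_0(s)\,ds$. Put
\[
J(t)=\int_0^\infty\beta(t+s)\eta_0(s)^2ds,\qquad W(t)=\int_0^tz(\sigma)\,d\sigma .
\]
Then $J$ is nonincreasing and tends to zero. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{Ebound}
|f|\le\sqrt{\alpha J},\qquad \sqrt{2E}\le\|y\|+\sqrt J+\sqrt\alpha*|z| .
\end{equation}
In particular $\|f\|_{L^2(\R_+)}^2\le2\|\alpha\|_{L^1}E(0)$.

\begin{lemma}\label{gain}
\begin{itemize}
\item[(i)] If $\alpha\ge0$ and $\omega_4\ge0$, then $G=k(0)$.
\item[(ii)] If $\alpha$ satisfies {\rm(C)} and is log-convex, then $G=\max\{|\omega_4|,|k(0)|\}$.
\item[(iii)] The assumptions of \cite{CGSV} on the kernel, including \eqref{old}, imply {\rm(C)} and $G<1$.
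\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate.

(ii) Kaluza's theorem \cite{Ka} states that if $P(\zeta)=\sum a_n\zeta^n$ has positive log-convex coefficients, then $1/P=c_0-\sum_{n\ge1}c_n\zeta^n$ with all $c_n\ge0$. Take $a_n=h\alpha(nh)$ with $h>0$. Both series converge on $|\zeta|\le1$, because $c_na_0\le c_0a_n$. Thus $\operatorname{Re}(1/P(\zeta))\ge1/P(1)$ there, that is, $|P(\zeta)-P(1)/2|\le P(1)/2$. Taking $\zeta=e^{-i\tau h}$ and letting $h\to0$, we find that $k(\tau)$ lies in the closed disc with diameter $[\omega_4,k(0)]$. This proves (ii).

(iii) Let $z\in C_c^\infty(0,\infty)$, $\eta_0=0$ and $w=\alpha*z=\int\beta\eta\,ds$. Since $\eta_t+\eta_s=z$ and $w^2\le-\alpha_0\int\beta'\eta^2ds$, we have
\[
\omega_1\big((Kz)^2-z^2\big)+\frac{d}{dt}\int_0^\infty\beta\eta^2ds
\le-\omega_1(1-\omega_4^2)z^2+2(1+\omega_1\omega_4)zw-\Big(\frac1{\alpha_0}-\omega_1\Big)w^2 .
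\]
By \eqref{old} the quadratic form on the right is negative definite. Integrating in time, we see that $K$ has norm less than one on $L^2(\R_+)$. As $\alpha\ge0$, testing on $\mathbf 1_{(0,T)}$ and letting $T\to\infty$ shows that $\alpha\in L^1$. The norm of $K$ is then $G$. Convexity follows from $\beta'\le0$.
\end{proof}

\section{Well-posedness of the problem}\label{sec3}

In this section we assume that either $\omega_0>0$ and $G\le1$, or $\omega_0=0$ and $G<1$.

\subsection{A non-homogeneous linear system}
Consider
\begin{equation}\label{lin}
\left\{\begin{array}{l}
y_t-\omega_0y_{xx}+\omega_1y_{xxx}+\omega_2y_x=g,\qquad y(\cdot,0)=y_0,\\
y(0,t)=y(1,t)=0,\qquad u=\omega_4z+h,
\end{array}\right.
\end{equation}
with $(y_0,g,h)\in L^2(I)\times L^1(0,T;L^2(I))\times L^2(0,T)$. A solution is called regular if it belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^3\cap H^1_0)$. In general, a solution is a limit $(y,z)$ in $\mathcal M_T\times L^2(0,T)$ of regular solutions whose data converge to $(y_0,g,h)$. This notion is preserved under restriction to a time interval and under multiplication by a Lipschitz function of $t$, with the corresponding changes of data. It is also unchanged if the term $\omega_4z$ is moved into $h$.

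\begin{lemma}\label{lemlin}
Problem \eqref{lin} has a unique solution. For $T\le1$, with $C$ independent of $T$,
\begin{equation}\label{linest}
\|y\|_{\mathcal M_T}+\|z\|_T\le C\big(\|y_0\|+\|g\|_{L^1(0,T;L^2)}+\|h\|_T\big).
\end{equation}
For every affine function $p(x)$,
\begin{multline}\label{id}
\frac d{dt}\int_Ipy^2+\int_I(2\omega_0p+3\omega_1p')y_x^2+\omega_1p(0)z^2\\
=\omega_1p(1)u^2+\omega_2p'\|y\|^2+2\int_Ipgy .
\end{multline}
\end{lemma}

\begin{proof}
For regular solutions, \eqref{id} follows on multiplying the equation by $2py$. Take $p=1-\varepsilon x$ if $\omega_0>0$, and $p=1+\varepsilon x$ if $\omega_0=0$. For small $\varepsilon>0$ we have $p>0$, $2\omega_0p+3\omega_1p'>0$ and $p(0)>\omega_4^2p(1)$. The inequalities of Young and Gronwall then give \eqref{linest}, and the same estimate for $T>1$ with a constant depending on $T$.

It remains to find regular solutions for a dense set of data. Let $\mathcal Av=\omega_0v''-\omega_1v'''-\omega_2v'$ on $\{v\in H^3\cap H_0^1:v'(1)=\omega_4v'(0)\}$. Its adjoint is $\omega_0v''+\omega_1v'''+\omega_2v'$ on $\{v\in H^3\cap H_0^1:v'(0)=\omega_4v'(1)\}$. Both operators are closed, densely defined and dissipative, because $|\omega_4|\le1$. Hence $\mathcal A$ generates a contraction semigroup. If $y_0\in\mathcal D(\mathcal A)$ and $g,h$ are smooth with compact support, Duhamel's formula for $y-h(t)x^2(x-1)$ provides a regular solution.
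\end{proof}

When $g=-\omega_3yy_x$, the last term of \eqref{id} equals $\frac23\omega_3p'\int_Iy^3$.

\subsection{The nonlinear problem}
A solution of \eqref{sys} is a pair $(y,z)$ that solves \eqref{lin} with $g=-\omega_3yy_x$ and $h=\alpha*z+f$.

\begin{theorem}\label{wp}
For every $(y_0,f)\in L^2(I)\times L^2(\R_+)$, problem \eqref{sys} has a unique global solution. The quantity $\sup_t\|y(t)\|+\|z\|_{L^2(\R_+)}$ is bounded in terms of $N=\|y_0\|+\|f\|_{L^2(\R_+)}$. If $G<1$, it is at most $CN$.
\end{theorem}

\begin{proof}
By \eqref{sob} and the inequalities of H\"older and Young,
\[
\|vw_x\|_{L^1(0,T;L^2)}\le T^{1/4}\|v\|_{\mathcal M_T}\|w\|_{\mathcal M_T},\qquad
\|\alpha*z\|_T\le\|\alpha\|_{L^1(0,T)}\|z\|_T .
\]
Together with \eqref{linest}, these bounds give a contraction on a ball of $\mathcal M_T\times L^2(0,T)$, for a time $T$ that depends only on a bound for $N$. They also give uniqueness. Restarting at time $t_0$ replaces $f$ by
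\[
f(t_0+\cdot)+\int_0^{t_0}\alpha(t_0+\cdot-\sigma)z(\sigma)\,d\sigma,
\]
whose norm is at most $N+\|\alpha\|_{L^1}\|z\|_{t_0}$. So it suffices to prove the stated bound on each interval $[0,T]$ of existence.

Identity \eqref{id} with $p=1$, together with \eqref{plan}, gives
\[
\|y(t)\|^2+2\omega_0\|y_x\|_t^2+\omega_1\|z\|_t^2\le N^2+\omega_1(G\|z\|_t+N)^2 .
\]
This settles the case $G<1$. If $G=1$, then $\omega_0>0$, and $X^2=\sup_{[0,T]}\|y\|^2+\|y_x\|_T^2$ satisfies $X^2\le C(N^2+N\|z\|_T)$. Identity \eqref{id} with $p=1-x$ does not contain $u$, and by \eqref{sob} it gives $\|z\|_T^2\le C(X^2+X^3)$. Hence
\[
X^2\le CN^2+CN(X+X^{3/2}),
\]
with $C$ independent of $T$. This bounds $X$, and then $\|z\|_T$.
\end{proof}

\section{Asymptotic behavior of the solutions}\label{sec4}

Under (A), or if $\omega_3=0$, all data in $L^2(I)\times L^2(\R_+)$ are called \emph{admissible}. Under (B) with $\omega_3\ne0$, admissible data are those with $\|y_0\|+\|f\|_{L^2}\le\delta$, where $\delta>0$ is fixed in the proof of Lemma \ref{key}. Data in $\mathcal H$ with small energy are therefore always admissible.

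The constants $c,C$ in the next two theorems are independent of the data, except when $G=1$ and $\omega_3\ne0$. In that case they depend on a bound for $\|y_0\|+\|f\|_{L^2}$.

A positive, continuous, nonincreasing function $\rho$ is a \emph{subexponential majorant} of $\alpha$ if $|\alpha|\le C\rho$, $\rho(t+1)/\rho(t)\to1$, and
\begin{equation}\label{sub}
e(S):=\limsup_{t\to\infty}\frac1{\rho(t)}\int_S^{t-S}|\alpha(s)|\rho(t-s)\,ds\longrightarrow0\qquad(S\to\infty).
\end{equation}

\begin{theorem}\label{thy}
Assume {\rm(A)} or {\rm(B)}, and let the data be admissible.
\begin{itemize}
\item[(i)] We have $\sup_t\|y(t)\|+\|z\|_{L^2(\R_+)}\le C(\|y_0\|+\|f\|_{L^2})$ and $\|y(t)\|\to0$.
\item[(ii)] If $\rho$ is a subexponential majorant of $\alpha$, then for all $t>0$
\begin{equation}\label{rate}
\|y(t)\|+\Big(\int_{t-1}^t(\|y_x\|^2+z^2)\Big)^{1/2}\le C\rho(t)\big(\|y_0\|+\|f/\rho\|_{L^\infty(0,t)}\big).
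\end{equation}
If $e^{\gamma s}\alpha\in L^1$ for some $\gamma>0$, then \eqref{rate} holds with $\rho(t)=e^{-ct}$ for all small $c>0$.
\end{itemize}
\end{theorem}

The asymptotic profile is the solution $\varphi$ of
\begin{equation}\label{phi}
\begin{gathered}
-\omega_0\varphi''+\omega_1\varphi'''+\omega_2\varphi'=0,\\
\varphi(0)=\varphi(1)=0,\qquad\varphi'(1)=k(0)\varphi'(0)+1 .
\end{gathered}
\end{equation}
We check below that it exists and is unique.

\begin{theorem}\label{thE}
Assume {\rm(C)} and either {\rm(A)} or {\rm(B)}. Let $(y_0,\eta_0)\in\mathcal H$ be admissible. Then $E(t)\le CE(0)$ and $E(t)\to0$. Moreover:
\begin{itemize}
\item[(i)] If $\beta(t+s)\le C_1e^{-\gamma t}\beta(s)$ for all $t,s\ge0$, with $C_1,\gamma>0$, then $E(t)\le Ce^{-ct}E(0)$.
\item[(ii)] Let $\alpha$ be log-convex with $\alpha(t+1)/\alpha(t)\to1$, and put
\[
M(t)=\|y_0\|^2+\sup_{0\le\sigma\le t}\frac{J(\sigma)}{\alpha(\sigma)} .
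\]
Then $E(t)\le C\alpha(t)M(t)$ and, as $t\to\infty$,
\begin{equation}\label{asy}
2E(t)=\int_0^\infty\beta(t+s)\big(\eta_0(s)+W(t)\big)^2ds+o\big(\alpha(t)M(t)\big).
\end{equation}
\item[(iii)] In case {\rm(ii)}, if $J/\alpha$ is eventually nondecreasing and unbounded, then $E(t)\sim J(t)/2$.
\item[(iv)] In case {\rm(ii)}, suppose that $\eta_0(s)$ has a finite limit $\ell$ as $s\to\infty$. Then $z\in L^1(\R_+)$ and
\[
\lim_{t\to\infty}\frac{E(t)}{\alpha(t)}=\frac{\Phi^2}2,\qquad\Phi=\ell+\int_0^\infty z(t)\,dt .
\]
If in addition $\alpha(s)^2/\alpha(2s)$ is integrable, then $y(t)/\alpha(t)\to\Phi\varphi$ in $L^2(I)$. For every kernel as in {\rm(ii)}, there are admissible data with compactly supported $y_1$ and $\Phi\ne0$.
\end{itemize}
\end{theorem}

\begin{remark}
Every log-convex kernel satisfying (C) falls under (i) or (ii). Indeed, $\beta/\alpha$ is nonincreasing. If its limit is zero, (ii) applies. Otherwise $\beta$ and $\alpha$ are comparable and (i) applies. The condition in (i) is that of Chepyzhov and Pata \cite{CP}, and it includes the case of constant $\xi$ in \cite{CGSV}.

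Let $\alpha(s)=d_2(1+s)^{-d_1}$. For $d_1>2$ and bounded $y_1$, the decay exponent stated in \cite{CGSV} is $\min\{cd_1,d_1-2\}$, where $c$ comes from the multiplier argument. Part (ii) gives the exponent $d_1-2$. It is attained, since for a nonzero constant $y_1$ part (iii) gives
\[
E(t)\sim\frac{d_2\,y_1^2}{(d_1-1)(d_1-2)}\,t^{2-d_1}.
\]
For every $d_1>1$ and integrable $y_1$, part (iv) shows that $E(t)$ and $\|y(t)\|$ both have exact order $t^{-d_1}$ when $\Phi\ne0$. All of (iv) also applies to multiples of $e^{-(1+s)^q}$ with $0<q<1$.
\end{remark}

\subsection{A localized small-gain estimate}

\begin{lemma}\label{key}
Assume {\rm(A)} or {\rm(B)}. Let $(y,z)$ be either a solution of \eqref{sys} with admissible data, in which case we set $g=0$, or a solution of the problem with $\omega_3=0$ and an arbitrary source $g\in L^1(0,T;L^2)$. Then, for every Lipschitz function $\chi\ge0$,
\begin{multline}\label{keyest}
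\chi(T)\|y(T)\|+\|\chi y_x\|_T+\|\chi z\|_T\le C\big(\chi(0)\|y_0\|+\|\chi'y\|_T\\
+\|\chi g\|_{L^1(0,T;L^2)}+\|\chi f\|_T+\|\chi Kz-K(\chi z)\|_T\big),
\end{multline}
where $C$ does not depend on $T$ or $\chi$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the sum in parentheses, and let $\Sigma=\sup_{[0,T]}\chi\|y\|$. We shall find $\lambda>0$ with $\lambda G^2<1$ such that, for $t\le T$,
\begin{equation}\label{diss}
c\big(\chi(t)^2\|y(t)\|^2+\|\chi y_x\|_t^2\big)+\|\chi z\|_t^2\le\lambda\|\chi u\|_t^2+C(\Gamma^2+\Gamma\Sigma).
\end{equation}
This suffices. Indeed, \eqref{law} and \eqref{plan} give $\|\chi u\|_t\le G\|\chi z\|_t+\Gamma$, so the term $\lambda\|\chi u\|_t^2$ can be absorbed. Taking the supremum over $t$ then gives $\Sigma\le C\Gamma$, and \eqref{keyest} follows.

\medskip\noindent{\bf Case 1: $\omega_0>0$.} If $G<1$, let $\varepsilon=0$. If $G=1$, use Theorem \ref{wp} to choose $\varepsilon\in(0,\frac12]$ with
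\[
\varepsilon\big(3\omega_1+|\omega_2|+|\omega_3|\sup\nolimits_t\|y(t)\|\big)\le\omega_0/2 .
\]
By \eqref{id} and \eqref{sob}, the function $V=\int_I(1-\varepsilon x)y^2$ satisfies
\[
V'+\frac{\omega_0}2\|y_x\|^2+\omega_1z^2\le\omega_1(1-\varepsilon)u^2+2\|g\|\,\|y\| .
\]
Multiply by $\chi^2$, integrate, and use $2\chi|\chi'|V\le\frac{\omega_0}4\chi^2\|y_x\|^2+C\chi'^2\|y\|^2$. We obtain \eqref{diss} with $\lambda=1-\varepsilon$.

\medskip\noindent{\bf Case 2: $\omega_0=0$.} Let $\mathcal A_0$ be the operator $\mathcal A$ with $\omega_4=0$. Its semigroup is exponentially stable. For $\omega_2\le0$ this follows from \eqref{id} with $p=1+x$. For $\omega_2>0$, we rescale to the length $L=\sqrt{\omega_2/\omega_1}$ and use the following result of \cite{PVZ}, based on \cite{Ro}: if $L^2\notin\mathcal N$, the semigroup of $v_t+v_x+v_{xxx}=0$ with $v(0)=v(L)=v_x(L)=0$ is exponentially stable in $L^2(0,L)$.

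The function $v=\chi y$ solves \eqref{lin} with $\omega_4$ replaced by $0$, boundary datum $\chi u$, and source $\tilde g=\chi'y+\chi g-\omega_3yv_x$. Put $I_n=[n,n+1]\cap[0,t]$ and
\[
q_n=\|\chi u\|_{L^2(I_n)}+\|\tilde g\|_{L^1(I_n;L^2)} .
\]
Lemma \ref{lemlin} gives $\|v_x\|_{L^2(I_n;L^2)}\le C(\|v(n)\|+q_n)$ and, if $n+1\le t$, also $\|v(n+1)-e^{\mathcal A_0}v(n)\|\le Cq_n$. By exponential stability and Young's inequality for sequences,
\[
\|v_x\|_t^2\le C\Big(\|v(0)\|^2+\sum_nq_n^2\Big)
\le C\Big(\|\chi u\|_t^2+\Gamma^2+\omega_3^2\|v_x\|_t^2\sup_n\int_{I_n}\|y_x\|^2\Big).
\]
If $\omega_3\ne0$, Theorem \ref{wp} gives $\sup\|y\|+\|u\|_{L^2}\le C\delta$. For small $\delta$, \eqref{id} with $p=x$ and \eqref{sob} then give $\int_{I_n}\|y_x\|^2\le C\delta^2$. We fix $\delta$ so small that the last term above can be absorbed. Thus
\begin{equation}\label{obs}
\|\chi y_x\|_t^2\le C_0(\|\chi u\|_t^2+\Gamma^2).
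\end{equation}
On the other hand, \eqref{id} with $p=1$, multiplied by $\chi^2/\omega_1$, gives
\[
\omega_1^{-1}\chi(t)^2\|y(t)\|^2+\|\chi z\|_t^2\le\|\chi u\|_t^2+C\Gamma(\Gamma+\Sigma+\|\chi y_x\|_t).
\]
Add $\varepsilon$ times \eqref{obs}, where $\varepsilon>0$ satisfies $(1+\varepsilon C_0)G^2<1$. Young's inequality yields \eqref{diss} with $\lambda=1+\varepsilon C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thy}}
Let $(y,z)$ be as in Lemma \ref{key}. For $R\ge1$ put
\[
A(t)=\Big(\int_{t-R}^t(\|y_x\|^2+z^2)\Big)^{1/2},\qquad \alpha_R(s)=|\alpha(s)|\min\{1,s/R\},
\]
with $\alpha_R=0$ for $s<0$. Apply \eqref{keyest} with $T=t$ and $\chi(\tau)=\min\{1,(\tau-t+2R)_+/R\}$. Then $\|\chi'y\|_t\le A(t-R)/R$. Moreover
\[
(\chi Kz-K(\chi z))(\tau)=\int_0^\infty\alpha(s)\big(\chi(\tau)-\chi(\tau-s)\big)z(\tau-s)\,ds .
\]
The difference $\chi(\tau)-\chi(\tau-s)$ lies between $0$ and $\min\{1,s/R\}$, and it vanishes for $\tau\le t-2R$. By Minkowski's inequality,
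\[
\|\chi Kz-K(\chi z)\|_t\le\int_0^\infty\alpha_R(s)\big(A(t-s)+A(t-s-R)\big)ds .
\]
We arrive at the renewal inequality
\begin{equation}\label{ren}
\|y(t)\|+A(t)\le b(t)+(\mu*A)(t),
\end{equation}
where, with $C$ independent of $R$ and $\delta_R$ the Dirac mass at $R$,
\begin{align*}
b(t)&=C\big(\|y_0\|\mathbf 1_{t\le2R}+\|f\|_{L^2(t-2R,t)}+\|g\|_{L^1(t-2R,t;L^2)}\big),\\
\mu&=C\big(R^{-1}\delta_R+(\alpha_R(s)+\alpha_R(s-R))\,ds\big).
\end{align*}
The mass of $\mu$ tends to zero as $R\to\infty$. Fix $R$ so that it is at most $1/4$. Since $A$ is locally bounded, iteration gives
\begin{equation}\label{res}
\|y(t)\|+A(t)\le(\bar\mu*b)(t),\qquad\bar\mu=\sum_{n\ge0}\mu^{*n},
\end{equation}
and $\bar\mu$ is a finite measure.

(i) The bound is \eqref{keyest} with $\chi=1$. Since $f\in L^2(\R_+)$ and $g=0$, the function $b$ is bounded and tends to zero. Hence so does $\bar\mu*b$.

(ii) Fix $T$ and let $m=\|y_0\|+\|f/\rho\|_{L^\infty(0,T)}$, which we may assume finite. For both kinds of $\rho$ we have $b\le Cm\rho$ on $[0,T]$. In the exponential case, $\int e^{cs}d\mu\le1/2$ for small $c$. Then $\int e^{cs}d\bar\mu\le2$, and \eqref{res} gives \eqref{rate}.

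Let now $\rho$ be a subexponential majorant. By \eqref{res}, $\|y\|+A\le Cm$ on $[0,T]$. For $S>R$, splitting the integral at $s=S$ gives
\[
\limsup_{t\to\infty}\frac1{\rho(t)}\int_{[0,t-S]}\rho(t-s)\,d\mu(s)\le\frac14+Ce(S-R).
\]
Choose $S$ and $t_1>2S$, independently of $T$, so that the quotient on the left is at most $1/2$ for $t\ge t_1$. For these $t$ we also have $\mu((t-S,t])\le C\rho(t)$. Let $Q=\sup_{[0,T]}(\|y\|+A)/\rho$. For $t_1\le t\le T$, \eqref{ren} gives
\[
\|y(t)\|+A(t)\le(Cm+Q/2)\rho(t).
\]
The same holds for $t\le\min\{t_1,T\}$, because $\|y\|+A\le Cm$ and $\rho(t)\ge\rho(t_1)$. Hence $Q\le2Cm$, which proves \eqref{rate}.\qed

\medskip
We record a consequence. Suppose that a weight $\psi>0$ varies by at most a fixed factor on intervals of length one. Cutting $[t',t]\subset\R_+$ into pieces of length between $1/2$ and $1$, we obtain from \eqref{rate}
\begin{equation}\label{help}
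\int_{t'}^t\psi|z|\le C\big(\|y_0\|+\|f/\rho\|_{L^\infty(0,t)}\big)\int_{t'}^t\psi\rho\qquad(t-t'\ge1).
\end{equation}

\subsection{Log-convex kernels}

\begin{lemma}\label{lc}
Let $\alpha$ be as in Theorem \ref{thE}{\rm(ii)}. Then $\rho(t)=\alpha(3t/4)$ is a subexponential majorant of $\alpha$, we have $\rho=o(\sqrt\alpha)$, and
\begin{equation}\label{half}
\rho(\sigma)\Big(\frac{\alpha(s)}{\alpha(s+\sigma)}\Big)^{1/2}\le\alpha(\sigma/4)+\alpha(s)\qquad(s,\sigma\ge0).
\end{equation}
If $\alpha(s)^2/\alpha(2s)$ is integrable, then $\alpha$ is a subexponential majorant of itself.
\end{lemma}

\begin{proof}
Log-convexity means that $\alpha(r)/\alpha(r+h)$ is nonincreasing in $r$ for each $h>0$.

If $s\le3t/4$, then $3(t-s)/4\ge s/4$, so $\rho(t-s)/\rho(t)\le\alpha(s/4)/\alpha(s)$. If $3t/4\le s\le t$, then $\alpha(s)\le\rho(t)$. In both cases
\[
\alpha(s)\rho(t-s)/\rho(t)\le\alpha(s/4)+\rho(t-s),
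\]
and \eqref{sub} follows. Also $\rho\le\alpha(0)^{1/4}\alpha^{3/4}=o(\sqrt\alpha)$.

Since $\alpha(s+\sigma/2)^2\le\alpha(s)\alpha(s+\sigma)$, the left side of \eqref{half} is at most
\[
\alpha(3\sigma/4)\,\alpha(s)/\alpha(s+\sigma/2).
\]
For $s\le\sigma/4$ this is at most $\alpha(s)$, because $\alpha$ decreases. For $s\ge\sigma/4$ it is at most its value at $s=\sigma/4$, which is $\alpha(\sigma/4)$.

Finally, $\alpha(s)\alpha(t-s)/\alpha(t)\le\alpha(s)^2/\alpha(2s)$ for $s\le t/2$. The last assertion follows by the symmetry $s\leftrightarrow t-s$.
\end{proof}

\subsection{Proof of Theorem \ref{thE}}
Both $\sqrt\alpha$ and $z$ belong to $L^2(\R_+)$. Hence $\sqrt\alpha*|z|$ is bounded by the product of their norms and tends to zero. By \eqref{Ebound} and Theorem \ref{thy}(i), $E\le CE(0)$ and $E\to0$.

\medskip
(i) The hypothesis gives $\alpha(t)\le Ce^{-\gamma t}$ and $J(t)\le Ce^{-\gamma t}E(0)$. Thus $|f(t)|\le Ce^{-\gamma t}\sqrt{E(0)}$. Apply \eqref{rate} and \eqref{help} with $\rho=e^{-ct}$ and $c<\gamma/2$, and insert the result in \eqref{Ebound}.

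\medskip
(ii) Let $\rho(t)=\alpha(3t/4)\ge\alpha(t)$. By \eqref{Ebound}, $\|y_0\|+\|f/\rho\|_{L^\infty(0,t)}\le2\sqrt{M(t)}$. Theorem \ref{thy} and Lemma \ref{lc} therefore give $\|y(t)\|^2=o(\alpha(t)M(t))$ and
\begin{equation}\label{W}
|W(t)|\le\int_0^t|z|\le C\sum_{n\ge1}\rho(n-1)\sqrt{M(\min\{n,t\})}\le C\sqrt{M(t)} .
\end{equation}
By \eqref{eta},
\[
2E(t)=\|y(t)\|^2+D(t)+\int_0^\infty\beta(t+s)\big(\eta_0(s)+W(t)\big)^2ds,
\]
where $D(t)=\int_0^t\beta(s)\eta(t,s)^2ds$. Minkowski's inequality gives
\[
\Big(\frac{D(t)}{\alpha(t)}\Big)^{1/2}\le\int_0^t\Big(\frac{\alpha(t-\sigma)}{\alpha(t)}-1\Big)^{1/2}|z(\sigma)|\,d\sigma .
\]
Fix $S\ge1$, let $t\ge2S+1$, and split this integral at $S$ and $t-S$. Use \eqref{W} for the first piece, \eqref{help} and \eqref{half} for the second, and \eqref{help} for the third. We find
\[
\Big(\frac{D(t)}{\alpha(t)}\Big)^{1/2}\le\sqrt{M(t)}\Big[C\Big(\frac{\alpha(t-S)}{\alpha(t)}-1\Big)^{1/2}
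+C\int_S^\infty\alpha(\sigma/4)\,d\sigma+C_S\frac{\rho(t)}{\sqrt{\alpha(t)}}\Big].
\]
Letting $t\to\infty$ and then $S\to\infty$ shows that $D=o(\alpha M)$. This proves \eqref{asy}. The integral in \eqref{asy} is at most $2J+2\alpha W^2\le C\alpha M$. Thus $E\le C\alpha M$ for $t\ge3$, and for $t\le3$ this bound follows from $E\le CE(0)$.

\medskip
(iii) Here $M\sim J/\alpha\to\infty$. Dominated convergence in \eqref{W} gives $W=o(\sqrt M)$, so $\alpha W^2=o(J)$. By the triangle inequality, the integral in \eqref{asy} is $J(t)(1+o(1))$.

\medskip
(iv) The measures $\beta(t+s)\,ds/\alpha(t)$ are probability measures on $\R_+$. Their densities are at most $\beta(t)/\alpha(t)$, which tends to zero. Since $\eta_0$ is locally square integrable and tends to $\ell$, it follows that $f/\alpha\to\ell$ and $J/\alpha\to\ell^2$. So $M$ is bounded, $z\in L^1$ by \eqref{W}, and \eqref{asy} gives $2E/\alpha\to\Phi^2$.

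To obtain $\Phi\ne0$, take $y_0=0$ and $y_1=\mathbf 1_{(j,j+1)}$. Then $\ell=1$ and $J(t)\le\alpha(t+j)$, so the data are admissible for large $j$. Moreover $M\le1$, and $M\to0$ pointwise as $j\to\infty$. By \eqref{W} and dominated convergence, $\|z\|_{L^1}\to0$. Hence $\Phi\to1$.

It remains to identify the profile. A solution of the homogeneous version of \eqref{phi} satisfies
\[
2\omega_0\|\varphi'\|^2+\omega_1(1-k(0)^2)\varphi'(0)^2=0 .
\]
Under (A) it vanishes. Under (B) it has $\varphi'(0)=\varphi'(1)=0$, so it lies in the kernel of $\mathcal A_0$ and again vanishes. Hence \eqref{phi} is uniquely solvable.

Suppose that $\alpha(s)^2/\alpha(2s)$ is integrable. By Lemma \ref{lc}, we may use \eqref{sub}, \eqref{rate} and \eqref{help} with $\rho=\alpha$. Note that $e$ is bounded, since $e(0)\le e(S)+2\|\alpha\|_{L^1}$. In the rest of the proof, constants may depend on the solution. Fix $S\ge1$. For large $t$ and $0\le\tau\le S$, write $t'=t-S+\tau$ and
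\[
v(\tau)=y(t')-\Phi\alpha(t)\varphi .
\]
On $[0,S]$, the function $v$ solves the linear problem with source $g(\tau)=-\omega_3(yy_x)(t')$ and with the control law \eqref{law}, in which $f$ is replaced by
\[
f_v(\tau)=f(t')+\int_\tau^{t'}\alpha(s)z(t'-s)\,ds-\Phi\alpha(t)\Big(1+\varphi'(0)\int_\tau^\infty\alpha\Big).
\]
By \eqref{sob} and \eqref{rate}, $\|g\|_{L^1(0,S;L^2)}\le C_S\alpha(t)^2$. Also $\limsup_{t\to\infty}\|v(0)\|/\alpha(t)\le C$, with $C$ independent of $S$.

Split the first integral in $f_v$ at $s=t'-\tau$. The part over $[t'-\tau,t']$ is $\alpha(t)(W(\tau)+o(1))$. By \eqref{help}, the modulus of the other part is at most $C\int_\tau^{t'-\tau}\alpha(s)\alpha(t'-s)\,ds$. Therefore $f_v/\alpha(t)$ is uniformly bounded on $[0,S]$ for large $t$, and
\[
\limsup_{t\to\infty}\frac{|f_v(\tau)|}{\alpha(t)}\le e_1(\tau):=Ce(\tau)+C\int_\tau^\infty(|z|+\alpha).
\]
The function $e_1$ is bounded, does not depend on $S$, and tends to zero. Apply \eqref{res} to $v$ at time $S$, divide by $\alpha(t)$, and use Fatou's lemma for upper limits. We get
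\[
\limsup_{t\to\infty}\Big\|\frac{y(t)}{\alpha(t)}-\Phi\varphi\Big\|\le C(\bar\mu*b_1)(S),\qquad
b_1(\tau)=\mathbf 1_{\tau\le2R}+\|e_1\|_{L^2(\tau-2R,\tau)} .
\]
The right side tends to zero as $S\to\infty$.\qed

\begin{remark}
An upper bound holds without log-convexity of $\alpha$. Suppose that $\alpha$ satisfies (C) and $\alpha\le\bar\alpha$, where $\bar\alpha$ is a kernel as in Theorem \ref{thE}(ii). Then $\bar\alpha(3t/4)$ is a subexponential majorant of $\alpha$. Under (A) or (B), and for admissible data, \eqref{Ebound}, \eqref{rate}, \eqref{help} and \eqref{half} give
\[
E(t)\le C\bar\alpha(t)\Big(\|y_0\|^2+\sup_{[0,t]}J/\bar\alpha\Big).
\]
\end{remark}

\section{Optimality of the hypotheses}\label{sec5}

\begin{theorem}\label{opt}
Let $\alpha\in L^1(\R_+)$ and $\omega_4\in\R$.
\begin{itemize}
\item[(i)] If $|k(0)|>1$, then for all $\omega_0,\omega_1>0$, $\omega_2\in\R$ and $\omega_3\ne0$, system \eqref{sys} has infinitely many smooth steady states, each with a constant history $y_1$.
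\item[(ii)] If $G>1$, there are $\omega_0,\omega_1>0$ such that \eqref{sys}, with $\omega_2=\omega_3=0$, has a nonzero smooth time-periodic solution with bounded $\eta_0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{iff}
Let $\omega_0>0$, $\omega_3\ne0$ and $|\omega_4|\le1$. Let $\alpha$ satisfy {\rm(C)} and $\int_0^\infty s\alpha(s)\,ds<\infty$. Suppose that $\alpha$ is log-convex or that $\omega_4\ge0$. Then all solutions with data in $\mathcal H$ are global and satisfy $E(t)\to0$ if and only if \eqref{thr} holds.
\end{corollary}

\begin{proof}
If \eqref{thr} holds, then $G\le1$ by Lemma \ref{gain}, and Theorems \ref{wp} and \ref{thE} apply. Otherwise Theorem \ref{opt}(i) provides a nonzero steady state. Its energy is finite, because $\eta_0(s)=y_1s$ and $\int s^2\beta=2\int s\alpha$.
\end{proof}

\subsection{Steady states: proof of Theorem \ref{opt}(i)}
Put $a=\omega_0/\omega_1>0$, $b=\omega_2/\omega_1$ and $\kappa=|k(0)|>1$. For $v>0$ and $\gamma\in\R$, let $w$ be the maximal solution of
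\begin{equation}\label{ode}
w''=aw'+\gamma-bw-w^2,\qquad w(0)=0,\quad w'(0)=-v .
\end{equation}
Then $y=(2\omega_1/\omega_3)w$ solves the stationary equation. The function
\[
H=\tfrac12w'^2+P(w),\qquad P(w)=\tfrac13w^3+\tfrac b2w^2-\gamma w,
\]
satisfies $H'=aw'^2$. Hence $|w'|\ge v$ at each positive zero of $w$.

Between two consecutive zeros, $w$ has exactly one critical point. Indeed, the first one is nondegenerate, since $w$ is not constant. After it, $w$ runs back through values it has already taken, with larger $H$ and so with larger $|w'|$. Thus it cannot stop before reaching zero.

Fix an integer $N$ such that $(-1)^Nk(0)>0$ and $(N-1)\pi>\sqrt{|b|+1}$. Let $X(v,\gamma)$ be the $N$th positive zero of $w$, with $X=\infty$ if there is none. It suffices to find $(v,\gamma)$ with
\begin{equation}\label{goal}
X=1,\qquad|w'(1)|=\kappa v .
\end{equation}
Indeed, we then have $w'(1)=k(0)w'(0)$, and different $N$ give different steady states.

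\medskip\noindent{\bf Step 1: bounds and continuity.} Suppose that $X\le2$. The minimum of $w$ on $[0,X]$ is negative and is attained in the interior. At that point $\gamma-bw-w^2\ge0$ and $P(w)\ge v^2/2$. Hence $\gamma\ge-b^2/4$, and both $|\min w|$ and $v$ are bounded, locally uniformly in $\gamma$. So $P(w)$ is bounded below on $[0,X]$, and $H'\le2a(H+C)$. By Gronwall's inequality, $H$, $w$ and $w'$ are bounded on $[0,X]$, again locally uniformly in $\gamma$.

It follows that $\min\{X,2\}$ is continuous on $\{v>0\}$. Where $X<\infty$, this is because the zeros are simple. At a limit of parameters with $X\le2$, the bounds prevent both blow-up and the merging of zeros, so $X\le2$ there as well.

\medskip\noindent{\bf Step 2: small slope.} Let $v_0=\sqrt{2a}/(2\kappa)$. We claim that $v=v_0$ and $X=1$ imply $|w'(1)|>\kappa v$. Otherwise
\[
2a\int_0^1w'^2=w'(1)^2-v_0^2\le\frac a2,
\]
so $|w|\le1/2$ on $I$. The function $q=e^{-ax/2}w'$ solves $q''+(b+2w-a^2/4)q=0$ and has $N$ zeros in $I$. By Sturm's theorem they are at least $\pi/\sqrt{|b|+1}$ apart. This contradicts the choice of $N$.

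\medskip\noindent{\bf Step 3: large $\gamma$.} Write $\gamma=\varepsilon^{-4}$, $w(x)=\varepsilon^{-2}Y(x/\varepsilon)$ and $\sigma=\varepsilon^3v$. Then
\[
Y''=a\varepsilon Y'+1-b\varepsilon^2Y-Y^2,\qquad Y(0)=0,\quad Y'(0)=-\sigma .
\]
For $\varepsilon=\sigma=0$ the solution is periodic, with nondegenerate minima $0$ and maxima $\sqrt3$. For small $\varepsilon,\sigma>0$, the function $Y$ therefore has $N$ minima close to $0$, each followed by a maximum close to $\sqrt3$, in a fixed bounded interval of the positive axis. At each of these minima
\[
\tfrac13Y^3+\tfrac12b\varepsilon^2Y^2-Y\ge\tfrac12\sigma^2>0,
\]
which forces $Y<0$. So $Y$ has at least $N$ zeros in that interval, and $X=O(\varepsilon)$. Hence there are $\varepsilon_0,\sigma_0>0$ such that
\begin{equation}\label{corner}
X<1\quad\hbox{if}\quad0<\varepsilon\le\varepsilon_0\ \hbox{ and }\ 0<\sigma\le\sigma_0 .
\end{equation}

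Now let $\varepsilon\le\varepsilon_0$ and $X=1$, so that $\sigma>\sigma_0$. Repeat the bounds of Step 1 for $Y$ on $[0,1/\varepsilon]$. The Gronwall factor is $e^{2a}$, so $|Y|+|Y'|\le C$ uniformly in $\varepsilon$ and $\sigma$. Since $Y$ has exactly $N$ critical points there, $\int_0^{1/\varepsilon}Y'^2\le C\int_0^{1/\varepsilon}|Y'|\le CN$. Thus
\[
\frac{w'(1)^2}{v^2}=1+\frac{2a\varepsilon}{\sigma^2}\int_0^{1/\varepsilon}Y'^2\le1+\frac{CN\varepsilon}{\sigma_0^2}.
\]
By this estimate and \eqref{corner}, we can fix a large $\gamma_+>0$ with two properties: $X(v_0,\gamma_+)<1$, and $X(v,\gamma_+)=1$ implies $|w'(1)|<\kappa v$.

\medskip\noindent{\bf Step 4: a winding number.} Fix $\gamma_-<-b^2/4$. By Step 1, there is $v_1>v_0$ such that $X>2$ on the sides $v=v_1$ and $\gamma=\gamma_-$ of the rectangle $\mathcal R=[v_0,v_1]\times[\gamma_-,\gamma_+]$. Let $F_1=\min\{X,2\}-1$. Let $F_2$ be a continuous extension to $\mathcal R$ of the function $|w'(1)|-\kappa v$ on the compact set $\{F_1=0\}\cap\mathcal R$.

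The function $F_1$ is negative at the corner $(v_0,\gamma_+)$ and positive on the two sides that do not contain this corner. At the zeros of $F_1$ on the side $v=v_0$ we have $F_2>0$, by Step 2. At its zeros on the side $\gamma=\gamma_+$ we have $F_2<0$, by Step 3. Hence $(F_1,F_2)$ has winding number $\pm1$ along $\partial\mathcal R$, and so it vanishes somewhere in $\mathcal R$. This is \eqref{goal}.\qed

\subsection{Periodic solutions: proof of Theorem \ref{opt}(ii)}
Choose $\tau>0$ with $|k(\tau)|>1$. For $a,r>0$, let $\omega_1=\tau/r^3$ and $\omega_0=3a\omega_1$. The function $y=\operatorname{Re}(e^{i\tau t}\psi(x))$, defined for all $t\in\R$, is a solution with bounded $\eta_0$ if
\[
\psi'''-3a\psi''+ir^3\psi=0,\qquad\psi(0)=\psi(1)=0,\qquad\psi'(1)=k(\tau)\psi'(0).
\]
As $r\to\infty$, locally uniformly in $a$, the characteristic roots are $\lambda_j=r\zeta_j+a+O(1/r)$, where $\zeta_1=i$, $\zeta_2=e^{7\pi i/6}$ and $\zeta_3=e^{-\pi i/6}$. The Dirichlet conditions are met by
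\[
\psi=e^{\lambda_1x}-c_2e^{\lambda_2x}-c_3e^{\lambda_1}e^{\lambda_3(x-1)},
\]
with $c_2-1$ and $c_3-1$ exponentially small in $r$. Write $(\zeta_1-\zeta_3)/(\zeta_1-\zeta_2)=e^{i\vartheta}$, with $\vartheta$ real. Then
\[
\psi'(1)/\psi'(0)=\exp\big(a+i(r+\vartheta)+h(a,r)\big),
\]
where $h$ is continuous and $O(1/r)$. We can write $k(\tau)=\exp(a_0+i(r_0+\vartheta))$ with $a_0>0$ and $r_0$ as large as we wish. For large $r_0$, the map $a+ir\mapsto a_0+ir_0-h(a,r)$ sends the closed disc of center $a_0+ir_0$ and radius $a_0/2$ into itself. A fixed point, given by Brouwer's theorem, provides the required coefficients.\qed

\begin{remark}
For fixed coefficients, the threshold in Corollary \ref{iff} is a nonlinear effect. If $\omega_3=0$, $\omega_0>0$ and $|\omega_4|\le1$, Case 1 of Lemma \ref{key} works with a fixed $\varepsilon>0$ as long as $(1-\varepsilon)G^2<1$. The linear system therefore remains stable slightly beyond $G=1$.

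If $\omega_0=0$ and $\omega_3\ne0$, no choice of $\omega_4$ and $\alpha$ stabilizes \eqref{sys} globally, because of the cnoidal steady states of \cite{DN,FN}. Indeed, for $a=v=0$ and large $\gamma$, the solution of \eqref{ode} is periodic. Its period depends continuously on $\gamma$ and tends to zero. When the period is the inverse of an integer, $w$ and $w'$ vanish at both ends of $I$.
\end{remark}

\section{Application to the Kuramoto--Sivashinsky equation}\label{sec6}

The second system studied in \cite{CGSV} is
\begin{equation}\label{ks}
\left\{\begin{array}{l}
y_t+\nu_0y_{xxxx}+\nu_1yy_x+\nu_2y_{xx}=0,\qquad y(\cdot,0)=y_0,\\
y(0,t)=y(1,t)=y_{xx}(1,t)=0,\qquad y_{xx}(0,\cdot)=\nu_3z+\alpha*z+f,
\end{array}\right.
\end{equation}
with $z$, $f$ and $E$ as in Section \ref{sec2}. Stability is proved there for small data and, if $\nu_0\ne1$, for $\alpha_0<2\nu_0\nu_3/(1-\nu_0)^2$. For integrable kernels neither restriction is needed.

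\begin{theorem}
Let $\nu_0>0$, $\nu_1\in\R$, $\nu_2<\pi^2\nu_0$ and $\nu_3\ge0$, and assume {\rm(C)}. For all data in $\mathcal H$, problem \eqref{ks} has a unique global weak solution, with $y\in C([0,T];L^2)\cap L^2(0,T;H^2\cap H_0^1)$ for every $T$. The conclusions of Theorems \ref{thy} and \ref{thE} hold under the respective assumptions on the kernel and the history, with constants independent of the data. The profile $\varphi$ now solves
\[
\begin{gathered}
\nu_0\varphi''''+\nu_2\varphi''=0,\qquad\varphi(0)=\varphi(1)=\varphi''(1)=0,\\
\varphi''(0)=(\nu_3+\|\alpha\|_{L^1})\varphi'(0)+1 .
\end{gathered}
\]
\end{theorem}

\begin{proof}
On $H^2\cap H_0^1$ we have $\pi\|v'\|\le\|v''\|$ and $|v'(0)|\le\|v''\|$. Hence the form
\[
\nu_0\|v''\|^2-\nu_2\|v'\|^2+\nu_0\nu_3v'(0)^2
\]
is continuous and coercive. Consider the linear problem with source $g$ and $y_{xx}(0,\cdot)=\nu_3z+h$. Its weak formulation is the parabolic equation for this form, with right side $\psi\mapsto\int_Ig\psi-\nu_0h\psi'(0)$. The Galerkin method gives a unique solution in the stated class, and it satisfies \eqref{linest}. The contraction in the proof of Theorem \ref{wp} then gives local well-posedness of \eqref{ks}.

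The nonlinear term is orthogonal to $y$. So, with or without it, and with an additional source $g$,
\[
\tfrac12\tfrac d{dt}\|y\|^2+c\|y_{xx}\|^2+\nu_0z(\alpha*z+f)\le\|g\|\,\|y\| .
\]
Since $\beta$ is nonincreasing, for $\tau>0$ we have
\[
\int_0^\infty\alpha(s)\cos\tau s\,ds=\frac1\tau\int_0^\infty\beta(s)\sin\tau s\,ds\ge0 .
\]
By Plancherel's theorem, $\int_0^T\chi z\,\big(\alpha*(\chi z)\big)\,dt\ge0$. Multiply the energy inequality by $\chi^2$, integrate, and discard this nonnegative term. Since $|z|+\|y_x\|\le2\|y_{xx}\|$, Young's inequality gives \eqref{keyest} for $Kz=\nu_3z+\alpha*z$, with a constant independent of the data.

Taking $\chi=1$ yields global existence. The profile exists and is unique by the Lax--Milgram theorem. Apart from this, the proofs of Theorems \ref{thy} and \ref{thE} used the equation only through \eqref{keyest} and the bound $\|yy_x\|\le\|y_x\|^2$. They therefore apply with $u=y_{xx}(0,\cdot)$.
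\end{proof}

\section{Concluding discussion}\label{sec7}

With positive viscosity, a boundary memory of gain at most one stabilizes the KdVB equation globally. For the nonlinear equation and the controls of Corollary \ref{iff}, this is the exact threshold. For the log-convex kernels of Theorem \ref{thE}(ii), the leading term of the energy is the part of the history variable with $s>t$, up to the error in \eqref{asy}.

Three questions are not settled here. The first is the behavior of \eqref{sys} when $\omega_0=0$ and either $\omega_2/\omega_1\in\mathcal N$ or the data are large. The second is global stability for fixed coefficients when $|k(0)|\le1<G$. The third is whether the moment condition in Corollary \ref{iff} can be removed. Without it, the steady states of Theorem \ref{opt} still exist, but their energy is infinite.

\end{document}
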